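# MODERATE DEVIATIONS OF PSEUDOLIKELIHOOD PROCEDURES FOR MARKOV RANDOM FIELDS: THE EFFECT OF UNOBSERVED PHASES

Claude

*Autonomous unpublished manuscript*

We study the moderate deviations of the maximum pseudolikelihood estimator for identifiable Gibbs random fields of finite range and finite state space, observed on an $n\times n$ square. For errors of size $\varepsilon_n$ with $n^{-1/2}\ll\varepsilon_n\ll1$, the rate function is the minimum of the Gaussian rate functions of all translation-invariant Gibbs measures, whichever Gibbs measure produced the data. No mixing is assumed. For $n^{-1}\ll\varepsilon_n\ll n^{-1/2}$ only the observed phase counts, provided that leaving it has a cost of surface order. The same alternative governs the exact error exponent of model selection by penalized pseudolikelihood. For the zero-field Ising model with plus boundary condition, with field and coupling both estimated, we also find the rate at the scale $n^{-1/2}$ for every subcritical temperature. In suitable directions, errors beyond a sharp threshold are produced by a macroscopic amount of the minus phase. Studentization removes the dependence on the phases throughout the moderate range.

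*AMS subject classification.* Primary 62M40, 60F10; secondary 62F12, 82B26.
*Key words and phrases.* Gibbs random fields, pseudolikelihood, model selection, moderate deviations, phase transitions, Wulff construction.

**1. Introduction.** A Markov random field is commonly fitted to a single image by maximizing the pseudolikelihood of Besag (1974). The method keeps working under phase transitions, when one potential has several Gibbs measures. The image then typically shows one phase, and the others are never seen. Can the unseen phases affect the accuracy of the fit? We show that they can, and we compute their effect on both estimation and model selection.

The existing theory concentrates on two scales. For errors of fixed size, Comets (1992) proved exponential bounds that hold for every Gibbs measure. Errors of size $1/n$ are asymptotically normal in an ergodic phase, with a covariance determined by that phase alone [Guyon and Künsch (1992); Janžura (1997)]. Comets and Janžura (1998) obtained a studentized central limit theorem without ergodicity. Deb (2025) extended it to dense interactions and identified Gaussian mixtures as unstudentized limits. Between the two scales, Ji and Seymour (1996) bounded the probability of an error of size $\sqrt{\log n}/n$ by some negative power of $n$. They deduced a bound of the same kind for the error probability of their selection criterion. Csiszár and Talata (2006) proved strong consistency for a related criterion. We know of no matching upper and lower bounds in the intermediate range that allow phase transitions.

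Our main tool is a joint large deviation principle for the empirical field and the pseudolikelihood score. Its rate is the cost of showing a given mixture of phases plus the Gaussian cost of the error within that mixture. Rates of this form are familiar for exchangeable sequences [Dinwoodie and Zabell (1992)]. A breakdown of Gaussian tails through phase separation is known for the mean spin of the Ising model, where it occurs at the scale $n^{-2/3}$ [Dobrushin and Shlosman (1994); Biskup, Chayes and Kotecký (2003)]. The mechanism here is different. The score has mean zero in every phase, so another phase can help only by changing the covariance of the estimator. To do so it must occupy a positive fraction of the image. This costs order $n$ in the exponent, which matches the Gaussian cost $n^2\varepsilon_n^2$ at $\varepsilon_n=n^{-1/2}$.

Section 2 sets up the notation. Section 3 treats model selection and Section 4 treats the estimator. The Ising and Potts models are worked out in Section 5, and Section 6 discusses the scope of the results. Proofs are collected in the Appendix.

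**2. Random field framework.** Let $S$ be a finite set and $\Omega=S^{\mathbb Z^2}$. Write $o$ for the origin, $|\cdot|$ for the maximum norm on $\mathbb Z^2$ and $\|\cdot\|$ for Euclidean and operator norms. Let $(\tau_ix)_j=x_{i+j}$, and put $f_i=f\circ\tau_i$ for a function $f$ on $\Omega$. For $\xi\in S$, let $x^\xi$ be $x$ with $x_o$ replaced by $\xi$.

Let $U_A\colon S^A\to\mathbb R^K$ be a translation-invariant family, indexed by finite sets $A\subset\mathbb Z^2$, which vanishes when $A$ has diameter greater than an integer $R\ge1$. The Gibbs distribution in a finite region $\Lambda$, with parameter $\vartheta\in\mathbb R^K$ and boundary condition $x_{\Lambda^c}$, is proportional to $\exp\{\vartheta^T\sum_{A\cap\Lambda\ne\varnothing}U_A(x)\}$. This includes the pair-potentials of Ji and Seymour (1996). With $\phi=\sum_{A\ni o}U_A$, the local characteristic at the origin is

$$p(x;\vartheta)=\frac{\exp\{\vartheta^T\phi(x)\}}{\sum_\xi\exp\{\vartheta^T\phi(x^\xi)\}}.$$

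We assume *identifiability* throughout: for each $a\ne0$ there is an $x$ for which $a^T\phi(x^\xi)$ is not constant in $\xi$.

Fix the true parameter $\theta$. The image $X(n)$ is observed on $\Lambda(n)=\{1,\dots,n\}^2$. Its law $P_n$ is the Gibbs distribution in $\Lambda(n)$ with parameter $\theta$ and an arbitrary boundary condition, which may be random and may change with $n$. In particular, $P_n$ may be the marginal of any Gibbs measure, stationary or not.

Let $\mathscr P$ be the compact space of translation-invariant probability measures on $\Omega$, with the weak topology. Let $\mathscr G\subset\mathscr P$ consist of those that are Gibbs measures for $\theta$. This set is nonempty, compact and convex. Its extreme points, the *pure phases*, are its ergodic members [Georgii (1988), Chapter 14].

As in Ji and Seymour (1996), extend $X(n)$ periodically to a configuration $\tilde X$. The empirical field and the log pseudolikelihood are

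$$\mathscr R_n=\frac1{n^2}\sum_{i\in\Lambda(n)}\delta_{\tau_i\tilde X}\in\mathscr P,\qquad \ell_n(\vartheta)=\sum_{i\in\Lambda(n)}\log p(\tau_i\tilde X;\vartheta).$$

The estimator $\tilde\theta$ is a maximizer of $\ell_n$ over $\mathbb R^K$, and is set to $0$ if there is none.

Call a local function $f$ *centered* if $\sum_\xi p(x^\xi;\theta)f(x^\xi)=0$ for all $x$. The main example is the one-site score

$$g(x)=\nabla\log p(x;\theta)=\phi(x)-\sum_\xi p(x^\xi;\theta)\phi(x^\xi).$$

Writing $\nu(f)=\int f\,d\nu$, define for $\nu\in\mathscr P$ the symmetric matrices

$$H_\nu=-\nu\big(\nabla^2\log p(\cdot\,;\theta)\big),\qquad J_\nu=\sum_{|j|\le R}\nu(g\,g_j^T).$$

Both are continuous and affine in $\nu$. For $\nu\in\mathscr G$ we have $H_\nu=\nu(gg^T)$.

LEMMA 1. *For every $\nu\in\mathscr G$, the matrices $H_\nu$ and $J_\nu$ are positive definite.*

Each $\nu\in\mathscr G$ therefore has a sandwich covariance and a Gaussian rate function,

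$$\Sigma_\nu=H_\nu^{-1}J_\nu H_\nu^{-1},\qquad I_\nu(u)=\tfrac12u^T\Sigma_\nu^{-1}u.$$

A *speed* is a sequence with $s_n\to\infty$ and $s_n=o(n^2)$. The corresponding error size is $\varepsilon_n=\sqrt{s_n}/n$. We abbreviate "large deviation principle" to LDP and follow the terminology of Dembo and Zeitouni (1998).

DEFINITION 1. If $\mathscr R_n$ satisfies an LDP with speed $s_n$, its rate function $W$ is called the *phase cost* at that speed.

DEFINITION 2. The sequence $P_n$ is *stable at* $\nu_0\in\mathscr G$ if for every neighborhood $\mathscr O$ of $\nu_0$ there is a $c>0$ such that $P_n(\mathscr R_n\notin\mathscr O)\le e^{-cn}$ for large $n$.

PROPOSITION 1. (a) *Every subsequence has a further subsequence along which a phase cost exists. Any phase cost has minimum $0$ and is infinite outside $\mathscr G$.*

(b) *If $s_n/n\to\infty$, the phase cost exists and vanishes on all of $\mathscr G$.*

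(c) *If $s_n/n\to0$ and $P_n$ is stable at $\nu_0$, the phase cost exists and is finite only at $\nu_0$.*

Part (b) is a form of the classical fact that a change of phase has at most surface cost [cf. Föllmer and Ort (1988)].

**3. The model selection problem and its error exponent.** The candidate models are finitely many distinct linear subspaces $\Theta_m\subset\mathbb R^K$, of dimensions $k_m$. The true model $\pi$ contains $\theta$ and is assumed to be contained in every candidate that contains $\theta$. Let $\mathscr M_2$ be the set of candidates that contain $\Theta_\pi$ properly, and assume that it is not empty. The selected model $\hat m$ maximizes

$$Q_m=\sup_{\vartheta\in\Theta_m}\ell_n(\vartheta)-k_ms_n,$$

where the penalty $s_n$ is any speed. The choice $s_n=\log n$ gives the criterion of Ji and Seymour (1996).

If the columns of $B$ form a basis of $\Theta_m$, put $\Pi_m(\nu)=B(B^TH_\nu B)^{-1}B^T$, with $\Pi_m=0$ when $k_m=0$. For $m\in\mathscr M_2$ and $\nu\in\mathscr G$, the matrix $\Pi_m(\nu)-\Pi_\pi(\nu)$ is nonzero and nonnegative definite. Let $\lambda_m(\nu)>0$ be the largest eigenvalue of $[\Pi_m(\nu)-\Pi_\pi(\nu)]J_\nu$, and set

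$$\alpha(\nu)=\min_{m\in\mathscr M_2}\frac{k_m-k_\pi}{\lambda_m(\nu)},\qquad \alpha^*=\min_{\nu\in\mathscr G}\alpha(\nu).$$

THEOREM 1. *If the phase cost $W$ exists at speed $s_n$, then*

$$\lim_{n\to\infty}\frac1{s_n}\log P_n(\hat m\ne\pi)=-\min_{\nu\in\mathscr G}\{W(\nu)+\alpha(\nu)\}.$$

*In each of the following cases the limit exists without any further assumption.*

(a) *If $s_n/n\to\infty$, it equals $-\alpha^*$.*

(b) *If $s_n/n\to0$ and $P_n$ is stable at $\nu_0$, it equals $-\alpha(\nu_0)$.*

(c) *If $(H_\nu,J_\nu)$ is constant on $\mathscr G$, in particular if $\mathscr G$ is a singleton, it equals $-\alpha^*$ at every speed.*

REMARK. Since $W\ge0$, Proposition 1(a) shows that $P_n(\hat m\ne\pi)\le\exp\{-s_n[\alpha^*+o(1)]\}$ always holds. Thus any exponent below $\alpha^*$ may be used in Proposition 2 of Ji and Seymour (1996), for every Gibbs measure. In cases (b) and (c), Theorem 1 gives the exact power of $n$.

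**4. Moderate deviations of the maximum pseudolikelihood estimator.** Define the normalized score

$$V_n=\frac{\nabla\ell_n(\theta)}{n^2\varepsilon_n}=\frac{\mathscr R_n(g)}{\varepsilon_n}.$$

Two lemmas reduce our problems to the study of the pair $(\mathscr R_n,V_n)$. Part (a) of the first is known [cf. Föllmer and Orey (1988)], and a short proof is included.

LEMMA 2. (a) *For every neighborhood $\mathscr O$ of $\mathscr G$ there is a $c>0$ such that $P_n(\mathscr R_n\notin\mathscr O)\le e^{-cn^2}$ for large $n$.*

(b) *There is a $c>0$ such that $\limsup s_n^{-1}\log P_n(\|V_n\|>M)\le-cM^2$ for every $M>0$.*

By Lemma 1 and compactness, $\mathscr G$ has a closed neighborhood $\mathscr O_0$ on which all eigenvalues of $H_\nu$ and $J_\nu$ are at least some $c_0>0$. Let

$$\mathscr A(n,M)=\{\mathscr R_n\in\mathscr O_0,\ \|V_n\|\le M\}.$$

LEMMA 3. *Fix $M$. The following hold for large $n$, uniformly on $\mathscr A(n,M)$. If a subspace $\Theta_m$ contains $\theta$, then $\ell_n$ attains its supremum over $\Theta_m$, every maximizer equals $\theta+\varepsilon_n[\Pi_m(\mathscr R_n)V_n+o(1)]$, and*

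$$\sup_{\Theta_m}\ell_n=\ell_n(\theta)+s_n\big[\tfrac12V_n^T\Pi_m(\mathscr R_n)V_n+o(1)\big].$$

*If $\theta\notin\Theta_m$, then $\sup_{\Theta_m}\ell_n\le\ell_n(\theta)-cn^2$ for some $c>0$.*

The next proposition is the central step.

PROPOSITION 2. *If the phase cost $W$ exists at speed $s_n$, then $(\mathscr R_n,V_n)$ satisfies an LDP with speed $s_n$. The rate function is good, equals $W(\nu)+\frac12y^TJ_\nu^{-1}y$ at $(\nu,y)\in\mathscr G\times\mathbb R^K$, and is infinite elsewhere.*

THEOREM 2. *If the phase cost $W$ exists at speed $s_n$, then $(\mathscr R_n,(\tilde\theta-\theta)/\varepsilon_n)$ satisfies an LDP with speed $s_n$ and good rate function $W(\nu)+I_\nu(u)$, infinite for $\nu\notin\mathscr G$. In each of the following cases, $(\tilde\theta-\theta)/\varepsilon_n$ satisfies an LDP with speed $s_n$ without any further assumption.*

(a) *If $n^{1/2}\varepsilon_n\to\infty$, the rate function is*

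$$I^*(u)=\min_{\nu\in\mathscr G}I_\nu(u).$$

(b) *If $n^{1/2}\varepsilon_n\to0$ and $P_n$ is stable at $\nu_0$, the rate function is $I_{\nu_0}$.*

(c) *If $(H_\nu,J_\nu)$ is constant on $\mathscr G$, the rate function at every speed is the common $I_\nu$.*

The Gaussian rate of the observed phase can survive above $n^{-1/2}$ for at most one value of the pair $(H,J)$.

PROPOSITION 3. *If $\mu,\nu\in\mathscr G$ and $I_\mu=I_\nu=I^*$, then $H_\mu=H_\nu$ and $J_\mu=J_\nu$. Hence $I^*=I_\nu$ for every pure phase $\nu$ if and only if $(H_\nu,J_\nu)$ is constant on $\mathscr G$.*

An image that has changed phase shows that it has done so, and this allows a correction. Let $\tilde\Sigma$ be the matrix $H^{-1}JH^{-1}$ computed with $\mathscr R_n$ in place of $\nu$ and $\tilde\theta$ in place of $\theta$. Take the identity matrix if this is undefined or not positive definite. Let $\check m$ maximize

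$$\check Q_m=-\frac{n^2}2\min_{\vartheta\in\Theta_m}(\tilde\theta-\vartheta)^T\tilde\Sigma^{-1}(\tilde\theta-\vartheta)-k_ms_n.$$

THEOREM 3. *For all boundary conditions and every speed, $\tilde\Sigma^{-1/2}(\tilde\theta-\theta)/\varepsilon_n$ satisfies an LDP with speed $s_n$ and rate function $\frac12\|u\|^2$. Moreover,*

$$\lim_{n\to\infty}\frac1{s_n}\log P_n(\check m\ne\pi)=-\min_{m\in\mathscr M_2}(k_m-k_\pi).$$

**5. Some examples.** We use the following facts about the nearest-neighbor Ising model with $S=\{-1,1\}$, coupling $\beta\ge0$ and no field. Define $\beta_c$ by $\sinh2\beta_c=1$. For $\beta\le\beta_c$ the Gibbs measure is unique. For $\beta>\beta_c$,

$$\mathscr G=\{\nu_w=(1-w)\nu^++w\nu^-:\ 0\le w\le1\},$$

where $\nu^\pm$ are exchanged by the spin flip and have mean spin $\pm m^*$ with $m^*>0$ [Aizenman (1980); Georgii (1988), Section 6.2].

For $\beta>\beta_c$ and the plus boundary condition, the mean spin $\bar X_n$ over $\Lambda(n)$ satisfies an LDP with speed $n$. The rate is infinite outside $[-m^*,m^*]$. At $(1-2w)m^*$ it is the least surface energy $\mathscr W(w)$ of a subset of the unit square with area $w$. The function $\mathscr W$ is continuous, $\mathscr W(0)=0$, and $\mathscr W(w)\ge c\sqrt w$ for some $c>0$ [Ioffe (1994, 1995); Schonmann and Shlosman (1996); Pfister and Velenik (1997)].

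EXAMPLE 1. Ji and Seymour (1996) compare the isotropic Ising model with an anisotropic model and a twelve-neighbor model, none of which has a field. Let the first be true, with $\beta>0$. The local characteristics are invariant under the spin flip, so $(H_\nu,J_\nu)$ is constant on $\mathscr G$. By Theorem 1(c), their criterion errs with probability $n^{-\alpha^*+o(1)}$ at every such $\beta$, including $\beta_c$, and for all boundary conditions. At $\theta=0$ we have $a^Tg=x_o\sum_ja_jx_j$ for coefficients with $a_j=a_{-j}$, which gives $J=2H$. Hence $\alpha^*\to1/2$ as $\beta\downarrow0$.

EXAMPLE 2. Now estimate the field together with the coupling. Thus $\phi(x)=x_o(1,\zeta(x))^T$, where $\zeta$ is the sum of the four spins next to $o$, and $\theta=(0,\beta)^T$. For $0\le\beta\le\beta_c$, the rate function is Gaussian at every speed by Theorem 2(c). For every larger $\beta$ the Gaussian rate of the plus phase breaks down. Given $a\ne0$, write

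$$\sigma_w^2=a^T\Sigma_{\nu_w}a,\qquad \mathscr E_n(t)=\{a^T(\tilde\theta-\theta)\ge tn^{-1/2}\},\qquad w_n=\frac{m^*-\bar X_n}{2m^*}.$$

The variable $w_n$ measures the fraction of the image occupied by the minus phase.

THEOREM 4. *In Example 2, let $\beta>\beta_c$ and take the plus boundary condition.*

(a) *The sequence $P_n$ is stable at $\nu^+$, and for all $a\ne0$ and $t>0$,*

$$\lim_{n\to\infty}\frac1n\log P_n(\mathscr E_n(t))=-\min_{0\le w\le1}\Big\{\mathscr W(w)+\frac{t^2}{2\sigma_w^2}\Big\}.\tag{5.1}$$

(b) *There is a nonempty open set of vectors $a$ with $\max_w\sigma_w^2>\sigma_0^2$. For each such $a$ there are $t_c,w_c\in(0,\infty)$ with the following properties. The minimum in (5.1) equals $t^2/(2\sigma_0^2)$ if and only if $t\le t_c$. Conditionally on $\mathscr E_n(t)$, we have $w_n\to0$ in probability if $t<t_c$, whereas $w_n>w_c$ with probability tending to $1$ if $t>t_c$.*

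(c) *For $a=(1,4)^T$, the ratio $\sigma_1^2/\sigma_0^2$ is of exact order $e^{4\beta}$ as $\beta\to\infty$. For all large $\beta$ there is a $u$ with $I_{\nu_{1/2}}(u)<\min\{I_{\nu^+}(u),I_{\nu^-}(u)\}$.*

By (c), the normal approximation can overstate the tail exponent by an arbitrarily large factor. Also, the minimum defining $I^*$ cannot in general be restricted to pure phases.

EXAMPLE 3. In the Potts model, $S=\{1,\dots,q\}$ and

$$\phi(x)=\big(1_{\{x_o=1\}},\ \#\{\text{nearest neighbors }j\text{ of }o:\ x_j=x_o\}\big)^T.$$

Take $q=3$ and $\theta=(0,\beta)^T$. The two candidates are $\{0\}\times\mathbb R$ and $\mathbb R^2$, so the question is whether a field acts on color 1. For large $\beta$, the set $\mathscr G$ is the convex hull of the phases $\nu^1,\nu^2,\nu^3$ obtained from constant boundary conditions [Coquille, Duminil-Copin, Ioffe and Velenik (2014)].

THEOREM 5. *In Example 3, let $\beta$ be sufficiently large and let the boundary have color 2. Then $-s_n^{-1}\log P_n(\hat m\ne\pi)$ tends to $\alpha(\nu^2)$ if $s_n/n\to0$, and to $\alpha^*$ if $s_n/n\to\infty$. As $\beta\to\infty$, we have $\alpha(\nu^2)\to1$ and $\alpha^*\to1/2$.*

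**6. Concluding remarks.** Overfitting can be made rarer by raising the penalty. Theorem 1 shows that, once the penalty is much larger than the side of the image, the gain is governed by the least favorable mixture of phases. In Example 3 this roughly halves the exponent. The studentized criterion of Theorem 3 has an exponent that is known in advance.

All of our limits are logarithmic, and we have not studied prefactors. Below the scale $n^{-1/2}$, stability is a hypothesis, which we have verified under phase coexistence in Examples 2 and 3. The restriction to the plane is used for the periodic extension. Its seams change the score by $O(n)$, which in two dimensions is negligible at every speed.

## APPENDIX

The first lemma uses the coding argument of Besag (1974), as do Ji and Seymour (1996).

LEMMA A.1. *Let $f\not\equiv0$ be a real centered function of $\{x_j:|j|\le r\}$, where $r\ge R$. Let $\Delta\subset\Lambda(n)$ be nonempty and at distance greater than $r$ from $\Lambda(n)^c$. Then for $t>0$,*

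$$P_n\Big(\Big|\sum_{i\in\Delta}f_i\Big|\ge t\Big)\le2\exp\Big\{-\frac{t^2}{2(r+1)^2\|f\|_\infty^2|\Delta|}\Big\}.$$

PROOF. Split $\Delta$ into $(r+1)^2$ classes according to the residues of the coordinates modulo $r+1$. Given the sites outside one class, the $f_i$ of that class are independent with mean zero. Hoeffding's lemma within classes and Hölder's inequality across classes give

$$E\exp\Big\{b\sum_{i\in\Delta}f_i\Big\}\le\exp\big\{\tfrac12b^2(r+1)^2\|f\|_\infty^2|\Delta|\big\},\qquad b\in\mathbb R.$$

Apply Markov's inequality and optimize over $b$. □

PROOF OF LEMMA 1. Every $\nu\in\mathscr G$ charges every nonempty cylinder set. Identifiability therefore gives $H_\nu>0$.

Let $f=a^Tg$ with $a\neq0$. If $|i-j|>R$, then $f_j$ does not depend on $x_i$, so $\nu(f_if_j)=0$. Hence the variance of $\sum_{i\in\Lambda(n)}f_i$ under $\nu$ is $n^2a^TJ_\nu a+O(n)$. Take $n$ divisible by $2R+1$, cut $\Lambda(n)$ into squares of that side, and condition on all sites except their centers. The sums over the squares become independent, so

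$$a^TJ_\nu a\ge(2R+1)^{-2}E_\nu\operatorname{Var}_\nu\Big(\sum_{|i|\le R}f_i\ \Big|\ X_j,\ j\ne o\Big).$$

Suppose that $a^TJ_\nu a=0$. Then $\sum_{|i|\le R}f_i(x)$ does not depend on $x_o$. On a torus of side $4R+1$, the total $\sum_if_i$ is thus unchanged by one-site modifications, and so it is constant.

Let $T=a^T\sum_AU_A$ on this torus. Each $f_i(x)$ equals $T(x)$ minus an average, with positive weights, of $T$ over the modifications of $x$ at $i$. All $f_i$ are nonnegative at a maximizer of $T$ and nonpositive at a minimizer, so the constant is $0$. Consequently all $f_i$ vanish at a maximizer, and every one-site modification of a maximizer is again a maximizer. Thus $T$ is constant, contrary to identifiability. □

PROOF OF LEMMA 2. For a centered local $f$, the sum $n^2\mathscr R_n(f)$ differs by $O(n)$ from a sum covered by Lemma A.1. Since $n^2\varepsilon_n=n\sqrt{s_n}$ and $s_n\to\infty$, part (b) follows on applying that lemma to the coordinates of $g$.

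If $\nu\in\mathscr P$ annihilates every centered local function, it has the prescribed one-site conditional probabilities. It then belongs to $\mathscr G$ [Georgii (1988), Theorem 1.33]. Taking $\mathscr O$ open, we can therefore cover the compact set $\mathscr P\setminus\mathscr O$ by finitely many sets $\{\nu:|\nu(f)|>\delta\}$ with $f$ centered and $\delta>0$. Lemma A.1 now gives (a). □

PROOF OF LEMMA 3. The third derivatives of $\log p(x;\vartheta)$ are bounded uniformly in $x$ and $\vartheta$. Hence

$$\frac{\ell_n(\theta+\varepsilon_nu)-\ell_n(\theta)}{s_n}=u^TV_n-\tfrac12u^TH_{\mathscr R_n}u+O(\varepsilon_n\|u\|^3),\tag{A.1}$$

and the left-hand side is concave in $u$.

Let $\theta\in\Theta_m$. On $\Theta_m$, the quadratic part of (A.1) is largest at the bounded vector $\Pi_m(\mathscr R_n)V_n$, where it equals $\frac12V_n^T\Pi_m(\mathscr R_n)V_n$. It is smaller by at least $c_0\eta^2/2$ on the sphere of radius $\eta$ about that vector. For fixed $\eta$ and large $n$, the left-hand side is thus smaller on the sphere than at its center. By concavity, all its maximizers over $\Theta_m$ lie inside the sphere. This proves the first assertions.

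Let $\theta\notin\Theta_m$. Choose $\delta>0$ small, and less than the distance from $\theta$ to $\Theta_m$. For $\|\vartheta-\theta\|=\delta$ and large $n$, (A.1) gives

$$\ell_n(\vartheta)-\ell_n(\theta)\le n^2\big[M\delta\varepsilon_n-\tfrac12c_0\delta^2+O(\delta^3)\big]\le-cn^2.$$

By concavity, the bound $-cn^2$ also holds for $\|\vartheta-\theta\|>\delta$. □

PROOF OF PROPOSITION 1. Part (a) follows from the compactness of $\mathscr P$ [Dembo and Zeitouni (1998), Lemma 4.1.23] and Lemma 2(a). Part (c) is immediate from Definition 2.

For (b), the upper bound is Lemma 2(a). For the lower bound, let $\mathscr O$ be an open set meeting $\mathscr G$. By the Krein–Milman theorem, $\mathscr O$ contains a finite convex combination $\sum_lw_l\mu_l$ of pure phases. Cut $\Lambda(n)$ into vertical strips of widths $w_ln+O(1)$. Let $P_n'$ make the strips independent, with the marginal of $\mu_l$ on the $l$th strip. By the mean ergodic theorem, $P_n'(\mathscr R_n\in\mathscr O)\to1$.

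Only $O(n)$ interaction terms cross the boundary of a strip. So both $P_n$ and $P_n'$ lie, configuration by configuration, within a factor $e^{O(n)}$ of the Gibbs distribution in $\Lambda(n)$ with free boundary. Thus $P_n(\mathscr R_n\in\mathscr O)\ge e^{-O(n)}=e^{-o(s_n)}$. □

PROOF OF PROPOSITION 2. Metrize $\mathscr P$ by $d(\mu,\nu)=\sum_k2^{-k}|\mu(C_k)-\nu(C_k)|$, where the $C_k$ enumerate the cylinder sets. Put

$$p_n(\delta)=P_n\big(d(\mathscr R_n,\nu)<\delta,\ \|V_n-y\|<\delta\big).$$

The pair $(\mathscr R_n,V_n)$ is exponentially tight by Lemma 2(b). By Theorem 4.1.11 and Lemma 1.2.18 of Dembo and Zeitouni (1998), it suffices to show that the upper and lower limits of $s_n^{-1}\log p_n(\delta)$ both tend to minus the stated rate as $\delta\downarrow0$. For $\nu\notin\mathscr G$ this follows from Lemma 2(a). So fix $\nu\in\mathscr G$ and $y$, and put

$$a=J_\nu^{-1}y,\qquad \kappa=\tfrac12a^Ty,\qquad \omega(\delta)=\sup\{\|J_\mu-J_\nu\|:\ d(\mu,\nu)\le\delta\}.$$

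Note that $\omega(\delta)\to0$ as $\delta\downarrow0$.

*Step 1: cells and corridor.* Fix an integer $L$. The *cells* are those translates of an $L\times L$ square by $(L+R)\mathbb Z^2$ that lie at distance greater than $R$ from $\Lambda(n)^c$. The rest of $\Lambda(n)$ is the *corridor*. For large $n$ it has at most $Cn^2/L$ sites. In this proof, $C$ and $c$ do not depend on $L$.

Let $\mathscr F$ be generated by the corridor. Given $\mathscr F$, the cells are independent. For a cell $D$, the vector $G_D=\sum_{i\in D}g_i$ depends only on $D$ and the corridor, and $E(G_D|\mathscr F)=0$. Define

$$V_n'=\frac1{n^2\varepsilon_n}\sum_DG_D,\qquad \mathscr R_n'=E(\mathscr R_n|\mathscr F)\in\mathscr P,\qquad \Gamma_n=\frac1{n^2}\sum_DE(G_DG_D^T|\mathscr F).$$

The vector $n\sqrt{s_n}(V_n-V_n')$ is the sum of the scores over the corridor. Sites within distance $R$ of $\Lambda(n)^c$ contribute $O(n)$, and Lemma A.1 applies to the others. Hence, for every $\delta>0$,

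$$\limsup_{n\to\infty}s_n^{-1}\log P_n(\|V_n-V_n'\|\ge\delta)\le-c\delta^2L.\tag{A.2}$$

For fixed $k$ and $L$, changing one cell changes $\mathscr R_n(C_k)$ by $O(n^{-2})$. Apply the bounded differences inequality, conditionally on $\mathscr F$, for finitely many $k$. This gives, for large $n$,

$$P_n\big(d(\mathscr R_n,\mathscr R_n')\ge\delta\big)\le e^{-c'n^2},\qquad c'=c'(L,\delta)>0.\tag{A.3}$$

If $i$ and $j$ lie in one cell and $|i-j|>R$, then $E(g_ig_j^T|\mathscr F)=0$. So $n^2\Gamma_n$ and $n^2J_{\mathscr R_n'}$ are sums of the same terms, apart from pairs within distance $R$ that involve a corridor site. Therefore

$$\|\Gamma_n-J_{\mathscr R_n'}\|\le C/L.\tag{A.4}$$

*Step 2: tilting the cells.* We have $s_na^TV_n'=\varepsilon_n\sum_Da^TG_D$, and the $G_D$ are bounded for fixed $L$. Expanding the cumulant generating function of each cell gives, uniformly in the corridor configuration,

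$$\psi_n:=s_n^{-1}\log E\big(e^{s_na^TV_n'}\big|\mathscr F\big)=\tfrac12a^T\Gamma_na+O(\varepsilon_n).\tag{A.5}$$

Tilt the conditional law by the density $\exp\{s_n(a^TV_n'-\psi_n)\}$. The cells remain independent. By the same expansion, $V_n'$ then has mean $\Gamma_na+O(\varepsilon_n)$ and covariance $O(1/s_n)$, again uniformly.

*Step 3: upper bound.* On the $\mathscr F$-measurable event $\{d(\mathscr R_n',\nu)<2\delta\}$, Markov's inequality with (A.4) and (A.5) gives

$$P_n\big(\|V_n'-y\|<2\delta\,\big|\,\mathscr F\big)\le\exp\big\{-s_n\big[\kappa-2\delta\|a\|-\|a\|^2(\omega(2\delta)+C/L)-o(1)\big]\big\}.$$

By (A.3), that event has probability at most $P_n(d(\mathscr R_n,\nu)\le3\delta)+e^{-c'n^2}$. Now $p_n(\delta)$ is at most the product of these two bounds, plus the probabilities in (A.2) and (A.3). Let $n\to\infty$, then $L\to\infty$, then $\delta\downarrow0$. Since $W$ is lower semicontinuous,

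$$\lim_{\delta\downarrow0}\limsup_{n\to\infty}s_n^{-1}\log p_n(\delta)\le-W(\nu)-\kappa.$$

*Step 4: lower bound.* We may assume that $W(\nu)<\infty$. Given $\delta$, choose $\delta'\in(0,\delta)$ and $L$ so that

$$\|a\|\big(\omega(\delta')+C/L\big)<\delta/2,\qquad c\delta^2L>W(\nu)+\kappa+2\delta\|a\|.$$

On $\{d(\mathscr R_n',\nu)<\delta'\}$ we have $\|\Gamma_na-y\|<\delta/2$, and hence $\psi_n\ge\kappa-\delta\|a\|/4-o(1)$. By Chebyshev's inequality, the tilted probability of $\{\|V_n'-y\|<\delta\}$ is then at least $1/2$ for large $n$. Removing the tilt yields

$$P_n\big(\|V_n'-y\|<\delta\,\big|\,\mathscr F\big)\ge\tfrac12e^{-s_n(a^Ty+\delta\|a\|-\psi_n)}\ge e^{-s_n[\kappa+2\delta\|a\|+o(1)]}.$$

By (A.3) and the definition of $W$, the event $\{d(\mathscr R_n',\nu)<\delta'\}$ has probability at least $e^{-s_n[W(\nu)+o(1)]}$. Now $p_n(2\delta)$ is at least the product of these two bounds, minus the probabilities in (A.2) and (A.3). The subtracted terms are of smaller exponential order, by the choice of $L$. Thus

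$$\liminf_{n\to\infty}s_n^{-1}\log p_n(2\delta)\ge-W(\nu)-\kappa-2\delta\|a\|.$$

Let $\delta\downarrow0$. □

In the next three proofs, we extend $H_\nu^{-1}$, $\Pi_m(\nu)$ and similar matrix functions continuously from $\mathscr O_0$ to $\mathscr P$. By Lemma 2, an event that is eventually disjoint from $\mathscr A(n,M)$, for every $M$, has superexponentially small probability at speed $s_n$. In particular, two sequences whose difference is uniformly $o(1)$ on each $\mathscr A(n,M)$ are exponentially equivalent. We may then use Theorems 4.2.1 (contraction) and 4.2.13 (exponential equivalence) of Dembo and Zeitouni (1998).

PROOF OF THEOREM 1. By Lemma 3 and $s_n=o(n^2)$, selecting a model that does not contain $\theta$ is superexponentially unlikely. For $m\in\mathscr M_2$, the variable

$$Y_m=s_n^{-1}\Big(\sup_{\Theta_m}\ell_n-\sup_{\Theta_\pi}\ell_n\Big)$$

is exponentially equivalent to $\frac12V_n^T[\Pi_m-\Pi_\pi](\mathscr R_n)V_n$. The minimum of $\frac12y^TJ_\nu^{-1}y$ subject to $\frac12y^T[\Pi_m-\Pi_\pi](\nu)y=t$ is $t/\lambda_m(\nu)$. By Proposition 2, $Y_m$ therefore satisfies an LDP on $[0,\infty)$ with rate function

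$$t\mapsto\min_{\nu\in\mathscr G}\{W(\nu)+t/\lambda_m(\nu)\}.$$

Since $\lambda_m$ is continuous and positive on $\mathscr G$, this function is continuous and increasing. So the events $\{Y_m>k_m-k_\pi\}$ and $\{Y_m\ge k_m-k_\pi\}$ have the same exponent. Each event of the first kind implies $\hat m\ne\pi$, while $\hat m\in\mathscr M_2$ implies an event of the second kind. This proves the formula.

Parts (a) and (b) follow from Proposition 1. In case (c), the formula gives $-\alpha^*$ along every subsequence on which a phase cost exists, because $\min W=0$. By Proposition 1(a), the whole sequence converges. □

PROOF OF THEOREM 2. Apply Lemma 3 to the subspace $\mathbb R^K$. It shows that $(\tilde\theta-\theta)/\varepsilon_n$ is exponentially equivalent to $H_{\mathscr R_n}^{-1}V_n$. The joint LDP follows from Proposition 2 with $y=H_\nu u$. The second coordinate then has rate function $\min_{\nu\in\mathscr G}\{W(\nu)+I_\nu(u)\}$. Parts (a)–(c) follow as in the preceding proof. □

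PROOF OF THEOREM 3. It suffices to argue along subsequences on which a phase cost $W$ exists. On $\mathscr A(n,M)$ we have $\tilde\Sigma=\Sigma_{\mathscr R_n}+o(1)$. Put $Z_n=\tilde\Sigma^{-1/2}(\tilde\theta-\theta)/\varepsilon_n$. By Theorem 2, the pair $(\mathscr R_n,Z_n)$ has rate function $W(\nu)+\frac12\|u\|^2$. The first assertion follows since $\min W=0$.

On $\mathscr A(n,M)$ we have $\check Q_\pi=O(s_n)$, while $\check Q_m\le-cn^2$ if $\theta\notin\Theta_m$. For $m\in\mathscr M_2$,

$$s_n^{-1}(\check Q_m-\check Q_\pi)=\tfrac12\|N_m(\mathscr R_n)Z_n\|^2-(k_m-k_\pi)+o(1),$$

where $N_m(\nu)$ is the orthogonal projection onto the orthogonal complement of $\Sigma_\nu^{-1/2}\Theta_\pi$ in $\Sigma_\nu^{-1/2}\Theta_m$. The proof of Theorem 1 now applies with $\lambda_m\equiv1$. □

PROOF OF PROPOSITION 3. We have

$$I_\nu(u)=\max_a\{a^TH_\nu u-\tfrac12a^TJ_\nu a\},$$

with unique maximizer $J_\nu^{-1}H_\nu u$. The expression in braces is affine in $\nu$. Therefore

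$$I_{(\mu+\nu)/2}(u)\le\tfrac12[I_\mu(u)+I_\nu(u)],\quad\text{with equality only if } J_\mu^{-1}H_\mu u=J_\nu^{-1}H_\nu u.\tag{A.6}$$

If $I_\mu=I_\nu=I^*$, equality holds for all $u$, so $J_\mu^{-1}H_\mu=J_\nu^{-1}H_\nu$. Together with $H_\mu J_\mu^{-1}H_\mu=H_\nu J_\nu^{-1}H_\nu$, this gives $H_\mu=H_\nu$ and then $J_\mu=J_\nu$. The last assertion follows from the Krein–Milman theorem. □

For the Potts model at $\theta=(0,\beta)^T$, put $z=e^{-\beta}$. Under a constant boundary condition, and hence in each phase $\nu^\chi$,

$$P(k\text{ given edges all join unequal colors})\le(qz)^k.\tag{A.7}$$

Indeed, such edges are closed in the random-cluster coupling, where each edge is closed with conditional probability at most $qz$ given the others [Grimmett (2006), Sections 1.4 and 3.1].

LEMMA A.2. *Let $b=(4,-1)^T$ and $e=(0,1)^T$, and let $\beta\to\infty$. For $q\in\{2,3\}$, in the phase $\nu^1$,*

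$$b^THb\sim16(q-1)z^6,\qquad b^TJb\sim32(q-1)z^6,\qquad e^THe\sim e^TJe\sim16(q-1)z^4,$$

*and $b^THe$ and $b^TJe$ are $O(z^6)$. For $q=3$, in the phase $\nu^2$, the matrices $z^{-4}H$ and $z^{-4}J$ have the same positive definite limit.*

PROOF. In the phase $\nu^\chi$, call a site *wrong* if its color is not $\chi$. Consider the nearest-neighbor clusters of wrong sites that meet $\{|j|\le2\}$. Summing (A.7) over their boundaries shows that, outside an event of probability $O(z^7)$, there is at most one such cluster, and it is a single site or a domino of one color. Comparison with the constant pattern shows that a specified colored single site has probability $\sim z^4$, and a specified colored domino has probability $\sim z^6$.

In these configurations, $o$ and its four neighbors each have at most one wrong neighbor. Hence $g(x)=\phi(x)-\phi(x^\chi)+O(z^2)$, and the error is $O(z^4)$ if $o$ has no wrong neighbor. The same holds at the four neighbors. Also,

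$$H=\nu^\chi(gg^T),\qquad J=H+\sum_j\nu^\chi(gg_j^T),$$

where only the four nearest neighbors $j$ contribute. Each term of the last sum is $O(z^6)$. So $z^{-4}H$ and $z^{-4}J$ both tend to $\sum_{\xi\ne\chi}\eta_\xi\eta_\xi^T$, where $\eta_\xi=(1_{\{\xi=1\}}-1_{\{\chi=1\}},-4)^T$. This proves the claims about $\nu^2$, $e^THe$ and $e^TJe$.

Now let $\chi=1$. If $o$ has no wrong neighbor, then $b^T\phi(x^\xi)=0$ for every $\xi$, so $b^Tg=0$ exactly. If $o$ lies in a domino, then $b^Tg=-2+O(z^2)$. The remaining nonexceptional configurations have probability $O(z^4)$, and on them $b^Tg=O(z^2)$. Thus $\nu^1(|b^Tg|)=O(z^6)$, which bounds the mixed entries. There are $4(q-1)$ colored dominoes through $o$. Each contributes $\sim4z^6$ to $b^THb$ and the same amount to $b^T(J-H)b$. □

PROOF OF THEOREM 4. (a) For $\nu\in\mathscr P$, let $w(\nu)$ be $(m^*-\nu(x_o))/(2m^*)$ truncated to $[0,1]$. The map $\nu\mapsto\nu_{w(\nu)}$ is continuous and fixes every point of $\mathscr G$. By Lemma 2(a), $\mathscr R_n$ is exponentially equivalent at speed $n$ to its image, which is a continuous function of $\bar X_n$. So the phase cost at speed $n$ exists, with $W(\nu_w)=\mathscr W(w)$. Stability follows because $\mathscr W$ vanishes only at $0$. By Theorem 2, the minimum in (5.1) is the rate function of $n^{1/2}a^T(\tilde\theta-\theta)$ at $t$. It is continuous and increasing for $t>0$, which gives (5.1).

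(b) We first show that the off-diagonal entry of $H_{\nu^+}$ is positive. For $k=2,4$, put $d_k=\nu^+(\zeta=k)-\nu^+(\zeta=-k)$ and $\rho_k=\tanh k\beta$. The entry in question is

$$\nu^+(\zeta\operatorname{sech}^2\beta\zeta)=2d_2\operatorname{sech}^22\beta+4d_4\operatorname{sech}^24\beta.$$

The identities $\nu^+(\zeta)=4m^*$ and $\nu^+(\tanh\beta\zeta)=m^*$ read $2d_2+4d_4=4m^*$ and $\rho_2d_2+\rho_4d_4=m^*$. Their solution is

$$d_2=\frac{2m^*(1-\rho_4)}{2\rho_2-\rho_4},\qquad d_4=\frac{m^*(2\rho_2-1)}{2\rho_2-\rho_4}.$$

Both are positive, since $\rho_2>\tanh2\beta_c=1/\sqrt2$.

The spin flip conjugates $H$ and $J$ by $F=\operatorname{diag}(-1,1)$. Hence $H_{\nu^+}\ne H_{\nu^-}$ and $I^*(Fu)=I^*(u)$. If $I^*$ were equal to $I_{\nu^+}$, it would also equal $I_{\nu^-}$, contradicting Proposition 3. So $\Sigma_{\nu_w}^{-1}\ge\Sigma_{\nu_0}^{-1}$ fails for some $w$, and then $\Sigma_{\nu_w}\le\Sigma_{\nu_0}$ fails too. This gives the open set of vectors $a$.

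Fix such an $a$ and put $f(w)=\frac12(\sigma_0^{-2}-\sigma_w^{-2})$. This function is Lipschitz, vanishes at $0$ and is positive somewhere. The expression in braces in (5.1) is

$$\frac{t^2}{2\sigma_0^2}+\mathscr W(w)-t^2f(w).$$

Since $\mathscr W(w)\ge c\sqrt w$, the ratio $f/\mathscr W$ tends to $0$ at $0$. It therefore attains a positive maximum at some $w_1>0$, and we call this maximum $t_c^{-2}$. For $t\le t_c$ the point $w=0$ is a minimizer in (5.1), and it is the only one if $t<t_c$. For $t>t_c$, any minimizer $w$ satisfies

$$(t_c^2-t^2)f(w)\le\mathscr W(w)-t^2f(w)\le(t_c^2-t^2)f(w_1)<0.$$

So the minimum is below the Gaussian value, and $f(w)\ge f(w_1)$. As $f$ is Lipschitz, $w\ge2w_c$ for some $w_c>0$ that does not depend on $t$.

Finally, take a closed subset of $\mathbb R$ that contains no minimizer. By the joint LDP in Theorem 2, the probability that $\mathscr E_n(t)$ occurs with $w_n$ in this set is exponentially smaller than $P_n(\mathscr E_n(t))$. This proves the conditional statements.

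(c) The Ising statistic $\phi$ is twice the Potts statistic for $q=2$, up to an additive constant. So Lemma A.2 applies to $\nu^+$ with $z=e^{-2\beta}$, up to a common factor in $H$ and $J$. In the basis $(z^{-3}b,z^{-2}e)$, the forms $H$ and $J$ converge to positive diagonal matrices. Hence $a^T\Sigma_{\nu^+}a$ is of exact order $z^{-6}(a^Tb)^2+z^{-4}(a^Te)^2$. For $a=(1,4)^T$ we have $a^Tb=0$ and $(Fa)^Tb\ne0$. Thus $\sigma_1^2/\sigma_0^2$ is of exact order $z^{-2}$.

For either coordinate vector $u$, symmetry gives $I_{\nu^+}(u)=I_{\nu^-}(u)$. Suppose that equality held in (A.6), for the pair $\nu^\pm$, at both coordinate vectors. Then $J_{\nu^+}^{-1}H_{\nu^+}$ would commute with $F$, and so would be diagonal. The matrices $H_{\nu^+}$ and $J_{\nu^+}$ are symmetric, and the former has a nonzero off-diagonal entry. This forces the two diagonal entries of $J_{\nu^+}^{-1}H_{\nu^+}$ to agree, so $J_{\nu^+}$ would be a multiple of $H_{\nu^+}$. For large $\beta$ this contradicts Lemma A.2. □

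PROOF OF THEOREM 5. We first prove stability at $\nu^2$. Let $\mathscr B_l$ be the local event that a path of colors other than 2 joins $o$ to distance $l$. By (A.7), for large $\beta$ we have $\nu^1(\mathscr B_l)=\nu^3(\mathscr B_l)\ge1/2$ for every $l$. So any $\nu\in\mathscr G$ with $\nu(\mathscr B_l)\le2\delta$ gives weight at least $1-4\delta$ to $\nu^2$. If $\mathscr O$ is an open neighborhood of $\nu^2$ and $\delta$ is small, the closed set $\{\nu\notin\mathscr O:\nu(\mathscr B_l)\le2\delta\}$ therefore misses $\mathscr G$ for every $l$. By Lemma 2(a), it suffices to find an $l$ with

$$P_n\big(\mathscr R_n(\mathscr B_l)>2\delta\big)\le e^{-\delta n/2}\quad\text{for large }n.\tag{A.8}$$

The outer boundaries of the clusters of sites not colored 2 are edge-disjoint dual circuits $\gamma$. Let $Y$ be the sum of $\min(|\gamma|^2,n^2)$ over those of length $|\gamma|\ge l$. Then $n^2\mathscr R_n(\mathscr B_l)\le Y+O(ln)$. Also,

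$$\exp\{\min(|\gamma|^2,n^2)/n\}\le1+n^{-1}|\gamma|^2e^{|\gamma|}.$$

Expand the product of these bounds over the circuits, and apply (A.7) to each edge-disjoint family. There are at most $Cn^23^k$ possible circuits of length $k$, so

$$Ee^{Y/n}\le\exp\Big\{Cn\sum_{k\ge l}k^2(9z)^ke^k\Big\}\le e^{\delta n/2},$$

provided that $9ez<1$ and $l$ is large. Markov's inequality gives (A.8). The two limits in $n$ now follow from Theorem 1.

In this example $k_m-k_\pi=1$ and $\Pi_m(\nu)-\Pi_\pi(\nu)=aa^T/(a^TH_\nu a)$, where $a\ne0$ is $H_\nu$-orthogonal to $(0,1)^T$. Hence

$$\alpha(\nu)=\frac{a^TH_\nu a}{a^TJ_\nu a}.$$

Lemma A.2 gives $\alpha(\nu^2)\to1$. In the phase $\nu^1$ we may take $a=b+O(z^2)(0,1)^T$, and the same lemma gives $\alpha(\nu^1)\to1/2$.

Finally, under any $\nu\in\mathscr G$ the scores at distinct sites of equal parity are uncorrelated. Splitting $\sum_ig_i$ into its even and odd parts and using the Cauchy–Schwarz inequality gives $J_\nu\le2H_\nu$. Thus $1/2\le\alpha^*\le\alpha(\nu^1)$, and $\alpha^*\to1/2$. □
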